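\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\op}[1]{\|#1\|_{\infty\to\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\T}{\mathbb T}

\title{Consensus and Dissent on Large Graphs:\\ An Integral Test for Voting with Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee (2018) asserted that bounded solutions of the continuum voting model on a signed kernel converge almost everywhere. We disprove this and find the exact rate of agreement which restores it. For a mildly regular function $\psi$, we show that a bound $O(\psi(t))$ on the variance of opinions forces almost every opinion to converge if and only if $\int_1^\infty\psi(\exp\exp\sqrt s)\,ds<\infty$. A more general exact test also accounts for the growth of the dynamics in the supremum norm. Whenever the test fails there is an analytic kernel, all of whose cell-averaged graphs reach consensus, on which a bounded solution with that variance bound makes every voter swing forever between the two extreme opinions. For kernels with nonnegative Laplacian, the first test also decides whether the exceptional set in Lee's approximate consensus theorem can be made independent of time on an infinite time interval.
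\end{abstract}

\section{Introduction}

If nearly everyone in a population is close to agreement at every late time, must a typical member eventually make up their mind? The difficulty is that the few dissenters need not be the same people at different times. We study this question for the linear \emph{voting model} with positive and negative weights, whose continuum limit was justified by Medvedev \cite{Med} and applied to consensus by Lee \cite{Lee}.

Two statements in \cite{Lee} bear on it. Proposition 5.7 there asserts that every bounded solution of the continuum model converges almost everywhere. The main result, Theorem 5.2, shows that consensus in the continuum gives approximate consensus on large graphs, during a time window of fixed length and outside a small set $S_t$ which may move with $t$.

Our key result determines which rates of agreement make individual opinions converge. Let $\psi(t)$ decrease to zero, with $t\psi(t)$ nondecreasing. Then a variance of $O(\psi(t))$ guarantees almost everywhere convergence if and only if
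\begin{equation}\label{test}
\int_1^\infty\psi\big(\exp(e^{\sqrt s})\big)\,ds<\infty .
\end{equation}
When the integral diverges we construct an analytic kernel on which the solution starting from $\cos2\pi x$ has variance $O(\psi(t))$ and stays in $[-1,1]$, while \emph{every} voter has upper limit $1$ and lower limit $-1$. All the cell-averaged graphs of this kernel reach consensus from all initial conditions. In particular \cite[Proposition 5.7]{Lee} is false. We obtain (\ref{test}) as one case of an exact test in which the growth of the solution operator on $L_\infty$ is also prescribed (Theorems \ref{positive} and \ref{key}).

We then turn to Lee's main theorem, for kernels with nonnegative Laplacian. Here the window can be made infinite. Consensus at rate $\psi$ guarantees a single exceptional set for the whole window if and only if (\ref{test}) holds (Theorems \ref{finitepos} and \ref{finiteneg}). Otherwise the continuum model may reach consensus uniformly while, on arbitrarily large graphs, every voter later comes close to both extreme opinions.

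Earlier work on the model does not decide these questions. Bonnet, Pouradier Duteil and Sigalotti \cite{BPS} show that $L_2$- and $L_\infty$-consensus are equivalent for nonnegative weights with persistently positive degrees. Hendrickx and Olshevsky \cite{HO} construct nonconvergent opinions, using weights which change with time. Prisant, Garin and Frasca \cite{PGF} approximate the signed model on bounded time intervals.

The closest results lie in the theory of orthogonal series and in ergodic theory. Burkholder \cite{Bur} showed that the iterates of an $L_2$-contraction can diverge almost everywhere. Gaposhkin \cite{Gap1,Gap2} reduced pointwise ergodic theorems for normal operators to orthogonal series, and found sharp conditions involving $\log\log t$. The sufficiency of (\ref{test}) in the continuum is essentially his argument. The contributions here are the joint test, the test for the finite graphs, and counterexamples at every rate failing the test whose solutions are bounded, have analytic data and oscillate fully at every point.

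Section \ref{model} describes the model and Section \ref{series} collects the tools from orthogonal series. Section \ref{guarantee} proves the sufficiency of the test and Section \ref{construction} its necessity. Section \ref{finite} treats the finite graphs.

\subsection{Limitations and scope}

We consider only linear dynamics with symmetric weights which do not depend on time, and only graphs obtained by averaging a kernel over cells. The tests are exact for classes of solutions: an individual solution may converge although its rate fails them. The results of Section \ref{finite} concern kernels with nonnegative Laplacian. The counterexample there is continuous, rather than analytic, and concerns a subsequence of the graphs. The oscillations take place on extremely long time scales, so they limit what can be proved rather than predict what a simulation will show.

\section{Finite and continuum voting models}\label{model}

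A \emph{kernel} is a symmetric measurable function $W:[0,1]^2\to[-1,1]$, and a \emph{graphon} is a nonnegative kernel. We write $\lambda$ for Lebesgue measure and $d_W(x)=\int_0^1W(x,y)\,dy$ for the degree. Given $g\in L_\infty([0,1])$, the continuum voting model is the initial value problem
\begin{equation}\label{IVP}
\frac{\partial u(x,t)}{\partial t}=\int_0^1W(x,y)\big(u(y,t)-u(x,t)\big)\,dy,\qquad u(\cdot,0)=g.
\end{equation}
Its solution is $u(t)=P_tg$, where $P_t=e^{-tL}$ and
\[
Lf(x)=d_W(x)f(x)-\int_0^1W(x,y)f(y)\,dy .
\]
The Laplacian $L$ has norm at most $2$ on $L_2$ and on $L_\infty$, and is self-adjoint on $L_2$. For $f\in L_2$ and almost every $x$, the exponential series for $P_tf(x)$ converges for all $t$. We always use this version, which is smooth in $t$. If $W$ and $g$ are continuous then $u$ is defined and continuous at every point.

The mean $\bar g=\int g$ is conserved. Thus \emph{consensus} in the sense of \cite{Lee} means $\|u(t)-\bar g\|_\infty\to0$. We speak of \emph{mean-square consensus} if the variance $\|u(t)-\bar g\|_2^2$ tends to zero. A solution is \emph{bounded} if $\sup_{t\ge0}\|u(t)\|_\infty<\infty$.

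Let $\mathcal H_+$ be the spectral subspace of $L$ for $[0,\infty)$. By the spectral theorem, a solution which is bounded in $L_2$ lies in $\mathcal H_+$ and converges in $L_2$ to an element $u^*$ of $\ker L$.

For the finite model, divide $[0,1]$ into $n$ equal intervals, called cells. Let $E_n$ be the operator which averages over each cell, and let $X_n$ be its range. Averaging $W$ over products of cells gives a kernel $W_n$, whose values are the edge weights of a graph $H_n$ on $n$ vertices. The voting model on $H_n$ is (\ref{IVP}) with kernel $W_n$ and an initial condition in $X_n$. We write $u_n$ for the solution starting from $E_ng$. The Laplacian of $W_n$ preserves $X_n$, and its restriction $L_n$ to $X_n$ satisfies
\begin{equation}\label{compress}
L_nf=E_nLf\qquad\text{for } f\in X_n .
\end{equation}

\begin{definition}
A kernel is \emph{stable} if $\ip{Lf}{f}\ge0$ for all $f\in L_2$. It is \emph{strictly stable} if the inequality is strict for all nonconstant $f$.
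\end{definition}

Graphons are stable, and so are the signed kernels in \cite[Example 5.3]{Lee}. On a strictly stable kernel every solution reaches mean-square consensus. Moreover, by (\ref{compress}), every $H_n$ then reaches consensus from every initial condition.

We measure the failure of the maximum principle by the \emph{amplification}
\[
A_W(t)=\max_{0\le s\le t}\op{P_s}.
\]
This is continuous and lies between $1$ and $e^{2t}$. For a graphon it equals $1$.

\begin{definition}
A \emph{rate} is a nonincreasing function $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(t)\to0$ and $t\psi(t)$ is nondecreasing. A \emph{gauge} is a nondecreasing function $a:[1,\infty)\to[1,\infty]$. Put $\tau(s)=\inf\{t\ge1:a(t)>s\}$ and
\[
\cI(\psi,a)=\int_1^\infty\psi\big(\tau(s)\exp(e^{\sqrt s})\big)\,ds ,
\]
where $\inf\emptyset=\infty$ and $\psi(\infty)=0$. When $a\equiv\infty$ we write $\cI(\psi)$. This is the integral in (\ref{test}).
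\end{definition}

By monotonicity,
\begin{equation}\label{sumform}
\cI(\psi,a)<\infty\iff\sum_{p\ge0}4^p\,\psi(T_p)<\infty,\qquad\text{where } T_p=\tau(4^p)\exp(e^{2^p}).
\end{equation}

\begin{Example}\label{rates}
If $\psi(t)=(\log\log t)^{-2}(\log\log\log t)^{-\beta}$ for large $t$, then $\cI(\psi)$ is finite exactly when $\beta>1$. If $\psi(t)=(\log\log t)^{-\beta}$ and $a(t)=(\log\log t)^\gamma$ for large $t$, with $\beta,\gamma>0$, then $\cI(\psi,a)$ is finite exactly when $\beta>\min\{\gamma,2\}$. For a bounded gauge the integral is always finite.\hfill$\diamond$
\end{Example}

The letter $C$ denotes a constant which may change from line to line. It is absolute in Section \ref{series} and Lemma \ref{maximal}. Elsewhere it may depend on $W$, $g$, $\psi$ and $a$, but never on time or on an index.

\section{Orthogonal series}\label{series}

\subsection{Preliminaries}

We use the following classical inequality; see \cite{KS}.

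\begin{Lemma}[Rademacher--Menshov]\label{RM}
If $f_1,\dots,f_N\in L_2$ are pairwise orthogonal then
\[
\Big\|\max_{k\le N}|f_1+\dots+f_k|\Big\|_2\le C\log(N+1)\,\|f_1+\dots+f_N\|_2 .
\]
\end{Lemma}

The next lemma splits a given function into orthogonal pieces. It is the Hilbert space form of the time inversion of Brownian motion.

\begin{Lemma}\label{invert}
Let $h,\xi_1,\xi_2,\dots$ be a finite or infinite sequence of nonzero, pairwise orthogonal functions. Put
\[
S_k=h+\xi_1+\dots+\xi_k,\qquad r_k=\frac{\|h\|_2^2}{\|S_k\|_2^2}\,S_k ,
\]
so that $r_0=h$. Then for each $k$ the functions $r_0-r_1,\dots,r_{k-1}-r_k,r_k$ form an orthogonal basis of the span of $h,\xi_1,\dots,\xi_k$.
\end{Lemma}

\begin{proof}
For $j\le l$ we have $\ip{S_j}{S_l}=\|S_j\|_2^2$, and so $\ip{r_j}{r_l}=\|r_l\|_2^2$. Hence $r_{j-1}-r_j$ is orthogonal to $r_l$ for every $l\ge j$. The $k+1$ listed functions are therefore orthogonal. They are nonzero because the norms $\|r_j\|_2$ are positive and strictly decreasing.
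\end{proof}

For a bounded function $\varphi\ne0$ let $\Pi_\varphi$ denote the orthogonal projection onto $\varphi$, and also its integral kernel $\varphi(x)\varphi(y)/\|\varphi\|_2^2$. Since $\|\varphi\|_1\le\|\varphi\|_2$,
\begin{equation}\label{rankone}
\op{\Pi_\varphi}\le\|\varphi\|_\infty/\|\varphi\|_2 .
\end{equation}
Our trigonometric polynomials are real and have period $1$. The functions $\cos2\pi\nu x$ and $\sin2\pi\nu x$ have \emph{frequency} $\nu$. If all frequencies of $\varphi$ lie in $[1,b]$ then the Cauchy--Schwarz inequality gives
\begin{equation}\label{strip}
|\Pi_\varphi(x,y)|\le2b\,e^{4\pi bY}\qquad\text{for complex $x,y$ with }|\mathrm{Im}\,x|,|\mathrm{Im}\,y|\le Y .
\end{equation}

\subsection{A travelling peak}

The following is a trigonometric version of Menshov's example showing that Lemma \ref{RM} is sharp (see \cite{KS}). Its partial sums have a narrow peak which sweeps a given arc of $\T=\mathbb R/\mathbb Z$. We need to control the height of the peak, the frequencies used and the Lebesgue constants, so we give the proof.

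\begin{Lemma}\label{peak}
Let $1\le m<N$ be integers and let $J\subset\T$ be a closed arc of length $\ell\in(0,\frac14]$. There are $K\le N$ nonzero, pairwise orthogonal trigonometric polynomials $\xi_1,\dots,\xi_K$, with frequencies in $(m,2N]$, such that the partial sums $F_k=\xi_1+\dots+\xi_k$, $0\le k\le K$, satisfy:
\begin{enumerate}
\item[(a)] $\|F_k\|_\infty\le1$ and $\|F_k\|_2^2\le20\ell/\log^2N$;
\item[(b)] $\max_kF_k(x)\ge1-C\log(m/\ell)/\log N$ for every $x\in J$;
\item[(c)] $\op{\Pi_{\xi_1}+\dots+\Pi_{\xi_k}}\le C\log^2N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By translation we may take $J=[\ell,2\ell]$. Let $M=2N+1$, $K=\lfloor2\ell M\rfloor$ and $x_k=(k-\frac12)/M$. Put $\hat\nu=\nu+N$ for $\nu\le m$ and $\hat\nu=\nu$ otherwise. Define
\[
\zeta_k(x)=\frac{2\pi}M\Big(\sum_{\nu=1}^N\sin2\pi(\hat\nu x-\nu x_k)+\frac1{\sqrt2}\cos2\pi(N+m+1)x\Big).
\]
The frequencies here are distinct and lie in $(m,2N]$. Hence
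\begin{equation}\label{gram}
\ip{\zeta_k}{\zeta_l}=\frac{\pi^2}{M^2}\Big(1+2\sum_{\nu=1}^N\cos\frac{2\pi\nu(k-l)}M\Big)=\frac{\pi^2}M\,\delta_{kl}.
\end{equation}

Let $c_\nu=\pi/(M\sin(\pi\nu/M))$ and $G(x)=\sum_{\nu=1}^Nc_\nu\cos2\pi\nu x$. For every real $\theta$, telescoping gives
\[
\frac{2\pi}M\sum_{l=1}^k\sin(\theta-2\pi\nu x_l)=c_\nu\big(\cos(\theta-2\pi\nu k/M)-\cos\theta\big).
\]
Also $0\le c_\nu-1/\nu\le\pi/M$. So replacing $\hat\nu$ by $\nu$ changes a partial sum of the $\zeta_l$ by at most $4\sum_{\nu\le m}c_\nu$, and
\begin{equation}\label{telescope}
\zeta_1(x)+\dots+\zeta_k(x)=G(x-k/M)-G(x)+O(\log(m+1)).
\end{equation}

To estimate $G$, let $\varrho=1-1/N$. Both $\sum_{\nu\le N}(1-\varrho^\nu)/\nu$ and $\sum_{\nu>N}\varrho^\nu/\nu$ are at most $1$. Thus $G$ differs by $O(1)$ from
\[
\sum_{\nu\ge1}\frac{\varrho^\nu}\nu\cos2\pi\nu x=-\tfrac12\log\big(N^{-2}+4\varrho\sin^2\pi x\big).
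\]
Writing $|x|_\T$ for the distance to the nearest integer, we obtain
\[
G(x)=-\log(|x|_\T+1/N)+O(1).
\]
So (\ref{telescope}) has modulus at most $\Lambda=\log N+C\log(m+1)$. For $x\in J$ and $k=\lfloor Mx\rfloor$ it is at least $\log N-C\log(m/\ell)$. Taking $\xi_k=\zeta_k/\Lambda$ and using (\ref{gram}) gives (a) and (b).

Finally, the sum defining $\zeta_k$ is the imaginary part of two geometric sums with ratio $e^{2\pi i(x-x_k)}$. Hence $|\zeta_k(x)|\le C/(1+M|x-x_k|_\T)$. It follows that $\sum_k|\zeta_k(x)|\le C\log N$ and $\|\zeta_k\|_1\le C(\log N)/M$. Together with (\ref{gram}), this proves (c).
\end{proof}

\section{Guaranteeing convergence}\label{guarantee}

We begin with a maximal inequality. Its proof joins three classical devices: Stein's square function \cite{Stein}, Gaposhkin's passage to spectral projections, and the duality argument of Kolmogorov, Seliverstov and Plessner which underlies Kaczmarz's theorem on Lebesgue functions (see \cite{Alex}). We apply the last of these to resolvents.

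\begin{Lemma}\label{maximal}
Let $W$ be a kernel, and let $T>0$, $A\ge A_W(T)$ and $R\ge1$. For all $f\in\mathcal H_+$ and $\alpha>0$,
\[
\lambda\Big\{\sup_{0\le t\le RT}|P_tf|>\alpha\Big\}\le C\big(A+\log^2(2+\log R)\big)\frac{\|f\|_2^2}{\alpha^2}.
\]
\end{Lemma}

\begin{proof}
Let $t_j=2^jT/(2A)$ for $j\in\mathbb Z$. The semigroup property gives $\op{P_t}\le A^{1+t/T}\le Ae^{At/T}$. The same bound holds on $L_2$, by symmetry and interpolation. For $j\le0$ we may therefore define
\[
M_j=(1+t_jL)^{-1}=\int_0^\infty e^{-v}P_{t_jv}\,dv,\qquad\text{with}\quad M_j^2=\int_0^\infty ve^{-v}P_{t_jv}\,dv .
\]
Since $\op{P_{t_jv}}\le Ae^{v/2}$, these operators have norms at most $2A$ and $4A$ on $L_\infty$. For $j\ge1$ let $M_j$ be the spectral projection of $L$ for $[0,1/t_j]$.

Define $Q\ge0$ by
\[
Q^2=\sum_{j\in\mathbb Z}|P_{t_j}f-M_jf|^2+\int_0^\infty t\,|LP_tf|^2\,dt .
\]
For $z\ge0$, both $(1+z)^{-1}$ and the indicator of $[0,1]$ differ from $e^{-z}$ by at most $\min\{z,1/z\}$. Also $\int_0^\infty tz^2e^{-2tz}\,dt\le\frac14$. The spectral theorem gives $\|Q\|_2\le C\|f\|_2$. By the Cauchy--Schwarz inequality,
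\begin{equation}\label{reduce}
|P_tf|\le|M_jf|+2Q\qquad\text{for }t_j\le t\le t_{j+1}.
\end{equation}
Only indices $j\le j_1=\lfloor\log_2(2AR)\rfloor$ are needed. The functions $M_{j_1}f,\dots,M_1f$ are partial sums of an orthogonal series. So Lemma \ref{RM} gives
\begin{equation}\label{late}
\Big\|\max_{1\le j\le j_1}|M_jf|\Big\|_2^2\le C\log^2(j_1+1)\|f\|_2^2\le C\big(A+\log^2(2+\log R)\big)\|f\|_2^2 .
\end{equation}

It remains to treat $j\le0$. Fix $q$ and let $\Omega=\{\max_{-q\le j\le0}|M_jf|>\alpha\}$. Partition $\Omega$ into sets $\Omega_j$ on which $|M_jf|>\alpha$. Let $h_j$ be the sign of $M_jf$ on $\Omega_j$ and zero elsewhere, and put $F=\sum_jM_jh_j$. Then $\alpha\lambda(\Omega)\le\ip fF$. For $j\ne k$ the resolvent identity reads
\[
M_jM_k=c_{jk}M_j+c_{kj}M_k,\qquad c_{jk}=\frac{t_j}{t_j-t_k},\qquad|c_{jk}|\le2 .
\]
The $h_k$ have disjoint supports, so $\|\sum_{k\ne j}c_{jk}h_k\|_\infty\le2$. Therefore
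\[
\|F\|_2^2=\sum_j\Big\langle h_j,\;M_j^2h_j+2M_j\sum_{k\ne j}c_{jk}h_k\Big\rangle\le12A\,\lambda(\Omega).
\]
Thus $\lambda(\Omega)\le12A\|f\|_2^2/\alpha^2$. Let $q\to\infty$ and combine this with (\ref{reduce}), (\ref{late}) and Chebyshev's inequality.
\end{proof}

\begin{Theorem}\label{positive}
Let $W$ be a kernel.
\begin{enumerate}
\item[(i)] If every solution on $W$ is bounded, then every solution converges almost everywhere.
\item[(ii)] Let $\psi$ be a rate and $a$ a gauge with $\cI(\psi,a)<\infty$. Suppose that $A_W(t)=O(a(t))$ and that a solution $u$ has an $L_2$-limit $u^*$ with $\|u(t)-u^*\|_2^2=O(\psi(t))$. Then $u(x,t)\to u^*(x)$ for almost every $x$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In both cases $u(s)-u^*\in\mathcal H_+$ and $P_t(u(s)-u^*)=u(s+t)-u^*$.

For (i), the uniform boundedness principle shows that $A_W$ is bounded. Letting $T\to\infty$ in Lemma \ref{maximal}, with $R=1$, gives
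\[
\lambda\Big\{\sup_{t\ge s}|u(t)-u^*|>\alpha\Big\}\le C\alpha^{-2}\|u(s)-u^*\|_2^2\longrightarrow0\qquad\text{as }s\to\infty .
\]

For (ii) we may assume that $\tau$ is finite everywhere, since otherwise $a$ is bounded and (i) applies. We have $a(t)\le s$ for $1\le t<\tau(s)$, and $A_W(1)\le e^2$. So $A_W(\tau(s))\le Cs$ for $s\ge1$. Apply Lemma \ref{maximal} to $f=u(T_p)-u^*$, with $T=\tau(4^{p+1})$ and $R=\exp(e^{2^{p+1}})$. This gives
\[
\lambda\Big\{\sup_{T_p\le t\le T_{p+1}}|u(t)-u^*|>\alpha\Big\}\le C\alpha^{-2}4^p\psi(T_p).
\]
The result follows from (\ref{sumform}) and the Borel--Cantelli lemma.
\end{proof}

Without any rate, the assertion in \cite{Lee} remains true for voters of nonzero degree. This tells us where to look for a counterexample.

\begin{Proposition}
A bounded solution converges to $u^*$ in $L_\infty(\{|d_W|\ge\delta\})$ for every $\delta>0$.
\end{Proposition}

\begin{proof}
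The function $v=u-u^*$ is bounded and satisfies $|\partial_tv+d_Wv|\le\|v(t)\|_2$. If $d_W(x)\ge\delta$, integrating from time $0$ gives
\[
|v(x,t)|\le e^{-\delta t}|v(x,0)|+\int_0^te^{-\delta(t-s)}\|v(s)\|_2\,ds .
\]
If $d_W(x)\le-\delta$ then $e^{d_W(x)t}v(x,t)\to0$. Integrating back from infinity gives $|v(x,t)|\le\int_t^\infty e^{-\delta(s-t)}\|v(s)\|_2\,ds$. Both bounds tend to zero.
\end{proof}

\begin{Remark}
The proof of \cite[Proposition 5.7]{Lee} argues that $u(X,t)$ is a martingale for uniform $X$, but replaces a conditional expectation by an unconditional one. For $W\equiv1$ and $\bar g=0$ the process is $e^{-t}g(X)$, which is not a martingale unless $g=0$. The main theorem of \cite{Lee} does not rely on this proposition.
\end{Remark}

\section{Mean-square consensus without convergence}\label{construction}

We now show that the test in Theorem \ref{positive} cannot be weakened. The solution will pass through stages $i=0,1,2,\dots$. In stage $i\ge1$ its variance is at most about $w_i$, and a peak from Lemma \ref{peak} sweeps an arc of length $\ell_i$. Divergence of the integral is what allows these arcs to cover $\T$ infinitely often. The following lemma selects the scales.

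\begin{Lemma}\label{scales}
Suppose that $\cI(\psi,a)=\infty$, and put $p_0=0$ and $w_0=\frac12$. There are integers $p_1<p_2<\cdots$, with $p_1$ as large as we please, numbers $w_i$, and a partition of the positive integers into consecutive finite intervals $\cR_1,\cR_2,\dots$, called \emph{rounds}, such that
\[
8^{-p_i}\le w_i\le\min\{4^{-p_i},\,\psi(T_{p_i}),\,w_{i-1}/2\}\qquad\text{for }i\ge1 .
\]
Moreover $p_i-p_{i-1}\ge j$ for $i\in\cR_j$, and the numbers $\ell_i=4^{p_i}w_i/(4j)$, $i\in\cR_j$, have sum at least $3$.
\end{Lemma}

\begin{proof}
Let $w(p)=\min\{4^{-p},\psi(T_p)\}$ and $x_p=4^pw(p)\le1$. By (\ref{sumform}), $\sum x_p=\infty$. Call $p$ \emph{good} if $w(p)\ge8^{-p}$ and $w(p+1)\le w(p)/2$. If $p$ is not good then $x_p\le2^{-p}+x_{p+1}/2$. Hence
\[
\sum_{p=1}^Px_p\le\sum_{p\le P\text{ good}}x_p+1+\frac12\Big(\sum_{p=1}^Px_p+1\Big).
\]
So the sum over good $p$ diverges, and for each $j$ it diverges on some residue class modulo $j$. For round $j$ take finitely many good indices from this class with $\sum x_p\ge12j$, all exceeding the indices already chosen by at least $j$. Set $w_i=w(p_i)$. As $w$ is nonincreasing, all the requirements hold.
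\end{proof}

\begin{Theorem}\label{key}
Let $\psi$ be a rate and $a$ a gauge with $\cI(\psi,a)=\infty$. There is a strictly stable kernel $W$, which extends to an entire function on $\mathbb C^2$ and has $A_W(t)=O(a(t))$, such that the solution with $g(x)=\cos2\pi x$ satisfies
\[
\|u(t)\|_2^2=O(\psi(t)),\qquad|u(x,t)|\le1\quad\text{for all $x\in[0,1]$ and $t\ge0$},
\]
and
\[
\limsup_{t\to\infty}u(x,t)=1,\qquad\liminf_{t\to\infty}u(x,t)=-1\qquad\text{for every }x\in[0,1].
\]
\end{Theorem}

\begin{proof}
Since the integral diverges, $\tau$ is finite everywhere and $a(t)\to\infty$. Take the scales from Lemma \ref{scales}, with $p_1$ larger than a suitable absolute constant. Put
\[
N_i=2^{2^{p_i}},\qquad m_0=1,\qquad m_{i+1}=2N_i+1\qquad(i\ge0).
\]
The \emph{bands} $[m_i,2N_i]$ partition the positive frequencies, and $m_i<N_i$.

\medskip\noindent\emph{Step 1: dividing $g$ among the stages.}
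Apply Lemma \ref{invert} with $h=g$ and increments $\beta_i\cos2\pi m_ix$, $i\ge1$. Choose $\beta_i>0$ so that $\|S_i\|_2^2=1/(4w_i)$, and put $\beta_0=1$. The resulting functions are $\rho_i=2w_iS_i$, with $\rho_0=g$ and $\|\rho_i\|_2^2=w_i$. Since $\beta_q\le(2w_q)^{-1/2}$ and the $w_q$ at least halve at each step,
\begin{equation}\label{rho}
\|\rho_i\|_\infty\le2w_i\sum_{q\le i}(2w_q)^{-1/2}\le5\sqrt{w_i}.
\end{equation}
The functions $g_i=\rho_i-\rho_{i+1}$ are pairwise orthogonal and sum to $g$. The function $g_i$ uses only the frequencies $m_0,\dots,m_{i+1}$, and
\begin{equation}\label{gi}
w_i/2\le\|g_i\|_2^2=w_i-w_{i+1}\le w_i,\qquad\|g_i\|_\infty\le10\sqrt{w_i}.
\end{equation}

\medskip\noindent\emph{Step 2: the states to be visited.}
Each $\ell_i$ is at most $\frac14$, so each round splits into two parts of total length at least $1$. Choose signs $\sigma_i=\pm1$ and closed arcs $J_i$ of length $\ell_i$ so that, in every round, the arcs of each sign cover $\T$.

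For $i\ge1$ let $K_i$, $\xi_{i,k}$ and $F_{i,k}$ be given by Lemma \ref{peak} for $m_i$, $N_i$ and $J_i$. Apply Lemma \ref{invert} with $h=g_i$ and increments $\sigma_i(1-5\sqrt{w_i})\xi_{i,k}$. This gives
\[
r_{i,k}=\gamma_{i,k}\big(g_i+\sigma_i(1-5\sqrt{w_i})F_{i,k}\big),\qquad0\le k\le K_i ,
\]
where $0<\gamma_{i,k}\le1$. For $i\in\cR_j$,
\begin{equation}\label{gamma}
\frac1{\gamma_{i,k}}-1\le\frac{\|F_{i,k}\|_2^2}{\|g_i\|_2^2}\le\frac{40\,\ell_i}{w_i\log^2N_i}\le\frac Cj .
\end{equation}
Set also $K_0=0$, $r_{0,0}=g_0$, and $r_{i,K_i+1}=0$ for all $i\ge0$. Define
\[
v_{i,k}=\rho_{i+1}+r_{i,k}\quad(0\le k\le K_i+1),\qquad\varphi_{i,k}=v_{i,k-1}-v_{i,k}\quad(1\le k\le K_i+1).
\]
Thus stage $i$ leads from $v_{i,0}=\rho_i$ to $v_{i,K_i+1}=\rho_{i+1}$. For fixed $i$ the $\varphi_{i,k}$ sum to $g_i$, and they form an orthogonal basis of the span of $g_i$ and the $\xi_{i,k}$. These spans are mutually orthogonal, because no $\xi_{i,k}$ uses a frequency $m_q$. The frequencies of $\varphi_{i,k}$ lie in $[1,2N_i+1]$.

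For $i\ge1$ and $k\le K_i$, writing $\gamma=\gamma_{i,k}$, we have
\begin{equation}\label{state}
v_{i,k}=\gamma\rho_i+(1-\gamma)\rho_{i+1}+\gamma\sigma_i(1-5\sqrt{w_i})F_{i,k}.
\end{equation}
By (\ref{rho}), every state satisfies $\|v_{i,k}\|_\infty\le1$. For $i\in\cR_j$ we have $\log m_i\le C2^{-j}\log N_i$ and $\ell_i\ge2^{-p_i}/(4p_i)$. So the error term in Lemma \ref{peak}(b) tends to zero. By (\ref{gamma}) and (\ref{state}),
\begin{equation}\label{sweep}
\min_{x\in J_i}\ \max_{1\le k\le K_i}\sigma_iv_{i,k}(x)\longrightarrow1\qquad\text{as }i\to\infty .
\end{equation}

\medskip\noindent\emph{Step 3: the kernel.}
For $i\ge1$ let $B_i=e^{2^{p_i}}$ and $\theta_i=T_{p_i}=\tau(4^{p_i})e^{B_i}$. Then $N_i=B_i^{\log2}$ and $B_{i+1}\ge B_i^2$. We give $\varphi_{i,k}$ the eigenvalue
\[
\kappa_{i,k}=N_i^{K_i+2-k}/\theta_i ,
\]
and write $\mu_i=N_i/\theta_i$ for the last and smallest of these in stage $i$. Put $\kappa_{0,1}=\mu_0=\frac1{40}$. As $\log2<1$ and $p_1$ is large, $N_i^{N_i+1}\le e^{B_i/2}$. Hence for $i\ge1$,
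\begin{equation}\label{eig}
\kappa_{i,1}\le\frac{e^{-B_i/2}}{\tau(4^{p_i})},\qquad\kappa_{i+1,1}\le\frac1{\theta_i}<\mu_i .
\end{equation}
So the eigenvalues decrease to zero in the lexicographic order of $(i,k)$.

Since $\rho_i=\sum_{q\ge i}g_q$, the $\varphi_{i,k}$ have the same closed span as the functions $\cos2\pi m_ix$ and $\xi_{i,k}$. Each of the latter lies in a single band. Working band by band, we can therefore find trigonometric polynomials $e_1,e_2,\dots$ which complete the $\varphi_{i,k}$ to an orthogonal basis of the functions of mean zero. Choose $\eta_q>0$ so small that $\eta_q|\Pi_{e_q}(x,y)|\le2^{-q-3}$ for $|\mathrm{Im}\,x|,|\mathrm{Im}\,y|\le q$, and
\begin{equation}\label{eta}
\min\{1,\eta_qt\}\op{\Pi_{e_q}}\le2^{-q}a(t)\qquad\text{for all }t\ge1 .
\end{equation}
This is possible because $a\ge1$ and $a(t)\to\infty$. Define
\begin{equation}\label{kernel}
W=-\sum_{i,k}\kappa_{i,k}\Pi_{\varphi_{i,k}}-\sum_q\eta_q\Pi_{e_q}.
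\end{equation}

By (\ref{strip}) and (\ref{eig}), on $|\mathrm{Im}\,x|,|\mathrm{Im}\,y|\le Y$ stage $i\ge1$ contributes at most
\[
6N_i(N_i+1)\exp(12\pi N_iY-B_i/2).
\]
This is summable for every $Y$, so $W$ is entire. For $Y=0$ the sum is at most $\frac18$, as $p_1$ is large, and stage $0$ contributes at most $\frac14$. Thus $|W|\le\frac12$ on $[0,1]^2$. Also $d_W=0$. So $L$ has eigenfunctions $\varphi_{i,k}$ and $e_q$ with positive eigenvalues $\kappa_{i,k}$ and $\eta_q$, and $W$ is strictly stable.

\medskip\noindent\emph{Step 4: boundedness and oscillation.}
The solution is $u(t)=\sum_{i,k}e^{-\kappa_{i,k}t}\varphi_{i,k}$. Let $\kappa_{i,k}^+$ be the eigenvalue following $\kappa_{i,k}$ in lexicographic order. Since $\|v_{i,k}\|_2\le2\sqrt{w_i}\to0$, summation by parts gives
\[
u(t)=e^{-\mu_0t}g+\sum_{i\ge0}\sum_{k=1}^{K_i+1}\big(e^{-\kappa_{i,k}^+t}-e^{-\kappa_{i,k}t}\big)v_{i,k}.
\]
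The coefficients are nonnegative and sum to $1$. So the series converges uniformly, the identity holds at every $x$ by continuity, and $|u|\le1$.

Let $i\ge2$ and $1\le k\le K_i$. By (\ref{eig}) the time $t_{i,k}=\sqrt{N_i}/\kappa_{i,k}$ lies in $[\theta_{i-1},\theta_i]$. At this time the coefficient of $v_{i,k}$ is $e^{-1/\sqrt{N_i}}-e^{-\sqrt{N_i}}$. Hence $\max_k\|u(t_{i,k})-v_{i,k}\|_\infty\to0$. Let $s_j=\theta_{\max\cR_j}$. From (\ref{sweep}) and the covering property of each round we get, uniformly in $x$,
\begin{equation}\label{swing}
\max_{s_{j-1}\le t\le s_j}u(x,t)\to1\quad\text{and}\quad\min_{s_{j-1}\le t\le s_j}u(x,t)\to-1\qquad\text{as }j\to\infty .
\end{equation}

\medskip\noindent\emph{Step 5: the variance.}
By (\ref{gi}), stage $i$ contributes at most $\sqrt{w_i}\,e^{-\mu_it}$ to $\|u(t)\|_2$. So it suffices to show that
\begin{equation}\label{decay}
\sum_{i\ge0}\sqrt{w_i}\,e^{-\mu_it}\le C\sqrt{\psi(t)}\qquad\text{for }t\ge1 .
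\end{equation}
The term $i=0$ obeys this bound because $\psi(t)\ge\psi(1)/t$. If $\theta_i\ge t$ then $w_i\le\psi(t)$, and the $w_i$ decrease geometrically. If $\theta_i<t$ then $w_i\le\psi(\theta_i)\le(t/\theta_i)\psi(t)$. The term is then at most
\[
\sqrt{\psi(t)}\,(t/\theta_i)^{1/2}e^{-N_it/\theta_i}\le\sqrt{\psi(t)/N_i}.
\]
Summing over $i$ proves (\ref{decay}).

\medskip\noindent\emph{Step 6: the amplification.}
For $i\ge1$ let $Q_{i,k}=\sum_{l\le k}\Pi_{\varphi_{i,l}}$. By Lemma \ref{invert},
\[
Q_{i,k}=\Pi_{g_i}+\sum_{l\le k}\Pi_{\xi_{i,l}}-\Pi_{r_{i,k}}\quad(k\le K_i),\qquad Q_{i,K_i+1}=Q_{i,K_i}+\Pi_{r_{i,K_i}}.
\]
The functions $g_i$ and $r_{i,k}/\gamma_{i,k}$ are bounded by $3$ and have $L_2$-norm at least $\sqrt{w_i/2}$. So (\ref{rankone}) and Lemma \ref{peak}(c) give
\[
\op{Q_{i,k}}\le C8^{p_i/2}+C\log^2N_i\le C4^{p_i}.
\]
Now
\[
P_t=\mathrm{Id}-\sum_{i,k}(1-e^{-\kappa_{i,k}t})\Pi_{\varphi_{i,k}}-\sum_q(1-e^{-\eta_qt})\Pi_{e_q}.
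\]
Within a stage the coefficients decrease in $k$. Summing by parts in each stage and using (\ref{eta}), we find for $t\ge1$ that
\[
\op{P_t}\le C+C\sum_{i\ge1}4^{p_i}\min\{1,\kappa_{i,1}t\}+a(t).
\]
If $\tau(4^{p_i})<t$ then $4^{p_i}<a(t)$, so these indices contribute at most $\frac43a(t)$ to the sum. By (\ref{eig}) the others contribute at most $\sum_i4^{p_i}e^{-B_i/2}<\infty$. Hence $A_W(t)=O(a(t))$.
\end{proof}

\begin{Example}
Return to Example \ref{rates}. A standard deviation of $O((\log\log t)^{-1-\varepsilon})$, with $\varepsilon>0$, makes almost every voter converge on any kernel. A standard deviation of $O(1/\log\log t)$ is compatible with no voter converging, even for a bounded solution with analytic data. If the amplification is $O(\log\log t)$, the critical exponent for the standard deviation drops from $1$ to $\frac12$.\hfill$\diamond$
\end{Example}

\section{Extension: exceptional voters in the finite model}\label{finite}

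Suppose that $u$ reaches consensus, and let $\varepsilon,c,D>0$. By \cite[Theorem 5.2]{Lee} there is a $T$ such that, for large $n$ and each $t\in[T,T+D]$, we have $|u_n(x,t)-u_n(y,t)|\le\varepsilon$ outside a set $S_t\subseteq[0,1]^2$ of measure less than $c^2$. To conclude that most voters on $H_n$ agree from time $T$ onwards, one needs a single small set $S^{(n)}$ with
\begin{equation}\label{goal}
|u_n(x,t)-u_n(y,t)|\le\varepsilon\qquad\text{for all }(x,y)\notin S^{(n)}\text{ and all }t\ge T .
\end{equation}
We first show that for stable kernels the length of the window is not the obstacle.

\begin{Lemma}\label{compare}
If $W$ is stable then for all $n\ge1$ and $t>0$,
\[
\|u_n(t)-\bar g\|_2^2\le t^{-1/2}\|g-\bar g\|_2^2+\|u(\sqrt t)-\bar g\|_2^2 .
\]
\end{Lemma}

\begin{proof}
We may assume $\bar g=0$. Using $e^{-z}\le(1+z)^{-1}$ for $z\ge0$, and then (\ref{compress}),
\begin{align*}
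\|u_n(t)\|_2^2&\le\ip{E_ng}{(1+2tL_n)^{-1}E_ng}=\max_{f\in X_n}\big(2\ip gf-\ip f{(1+2tL)f}\big)\\
&\le\ip g{(1+2tL)^{-1}g}=\int_0^\infty e^{-v}\|u(vt)\|_2^2\,dv .
\end{align*}
Split the integral at $v=t^{-1/2}$ and use that $\|u(t)\|_2$ is nonincreasing.
\end{proof}

By Chebyshev's inequality, Lee's conclusion therefore holds on stable kernels with $D=\infty$ and for every $n$, provided that $S_t$ may move. Whether it can be held fixed is decided by the integral test.

\begin{Theorem}\label{finitepos}
Let $\psi$ be a rate with $\cI(\psi)<\infty$. Let $W$ be stable and suppose that $\|u(t)-\bar g\|_2^2=O(\psi(t))$. Then for all $\varepsilon,c>0$ there is a $T$ such that, for every $n$, \emph{(\ref{goal})} holds with a set $S^{(n)}$ of measure less than $c^2$.
\end{Theorem}

\begin{proof}
Here $T_p=\exp(e^{2^p})$, so $\sqrt{T_p}\ge T_{p-1}$ for $p\ge1$. Lemma \ref{compare} and the bound $1/t\le\psi(t)/\psi(1)$ give $\|u_n(T_p)-\bar g\|_2^2\le C\psi(T_{p-1})$, uniformly in $n$.

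The function $u_n(T_p)-\bar g$ lies in $X_n$, an invariant subspace on which the Laplacian of $W_n$ is nonnegative. So Lemma \ref{maximal} applies to it, with kernel $W_n$, $T=1$, $A=e^2$ and $R=T_{p+1}$. Summing over $p\ge q$ gives
\[
\lambda\Big\{\sup_{t\ge T_q}|u_n(t)-\bar g|>\varepsilon/2\Big\}\le C\varepsilon^{-2}\sum_{p\ge q}4^p\psi(T_{p-1}).
\]
By (\ref{sumform}) this is less than $c^2/2$ for some $q$ independent of $n$. Take $T=T_q$, and let $S^{(n)}$ consist of the pairs with a coordinate in the set on the left.
\end{proof}

The converse holds even if the continuum solution attains the rate in the supremum norm. To prove it we hide the oscillations of Theorem \ref{key} in the fine structure of the kernel, where the continuum solution barely feels them. Averaging over cells brings them back.

\begin{Theorem}\label{finiteneg}
Let $\psi$ be a rate with $\cI(\psi)=\infty$. There is a continuous, strictly stable kernel on which the solution with $g(x)=\cos4\pi x$ reaches consensus, with $\|u(t)\|_\infty^2=O(\psi(t))$, and which has the following property. For some $n_j\to\infty$ and $s_j\uparrow\infty$, uniformly in $x\in[0,1]$,
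\begin{equation}\label{finiteswing}
\max_{s_{j-1}\le t\le s_j}u_{n_j}(x,t)\to1\qquad\text{and}\qquad\min_{s_{j-1}\le t\le s_j}u_{n_j}(x,t)\to-1 .
\end{equation}
For any fixed $T$ and $\varepsilon\in(0,1)$, measurable sets $S^{(n_j)}$ satisfying \emph{(\ref{goal})} have measure tending to $1$.
\end{Theorem}

\begin{proof}
Carry out the construction in Theorem \ref{key} with $a\equiv\infty$, so that $\theta_i=e^{B_i}$. Replace each function $f(x)$ by $f(2x)$, keeping its name. Call the resulting kernel $W^{(0)}$ and its solution $u^{(0)}$. Inner products and supremum norms are unchanged, and (\ref{swing}) holds for $u^{(0)}$. All frequencies are now even, so the Laplacian of $W^{(0)}$ vanishes on the odd frequencies.

\medskip\noindent\emph{Step 1: modifying one round.}
Suppose that $W^{(j-1)}$ has been defined. Let $b_j$ be the largest frequency of the $\varphi_{i,k}$ with $i\in\cR_j$, and put $n_0=b_0=0$. Take an odd integer $n_j>b_j+n_{j-1}+b_{j-1}$, to be fixed below, and let $z(x)=\sqrt2\cos2\pi n_jx$. Let $O_j$ be the space of trigonometric polynomials with odd frequencies in $(n_{j-1}+b_{j-1},\,n_j+b_j]$.

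Since $z^2=1+\cos4\pi n_jx$ and $n_j>b_j$, multiplication by $z$ maps the span of these $\varphi_{i,k}$ isometrically into $O_j$. Let $\Gamma_j$ be the integral kernel of the projection onto the orthogonal complement of the image in $O_j$. For $i\in\cR_j$ put
\[
\chi_i=\sqrt{w_i}+\sqrt{1-w_i}\,z,\qquad\chi_i'=\sqrt{1-w_i}-\sqrt{w_i}\,z,\qquad\tilde\kappa_{i,k}=\mu_i+\frac{\kappa_{i,k}-\mu_i}{w_i}.
\]
For $\varphi=\varphi_{i,k}$, the pair $\varphi\chi_i,\varphi\chi_i'$ is a rotation of the orthogonal pair $\varphi,\varphi z$. Form $W^{(j)}$ from $W^{(j-1)}$ by making the replacement
\[
-\kappa_{i,k}\Pi_\varphi\quad\longmapsto\quad-\tilde\kappa_{i,k}\Pi_{\varphi\chi_i}-\mu_i\Pi_{\varphi\chi_i'}
\]
in every term of (\ref{kernel}) from round $j$, and then subtracting $\eta_j'\Gamma_j$. Here $\eta_j'>0$ is chosen so that $\eta_j'\|\Gamma_j\|_\infty\le2^{-j}s_j^{-3}$.

We have $w_i\tilde\kappa_{i,k}+(1-w_i)\mu_i=\kappa_{i,k}$. So one replacement changes the kernel by
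\begin{equation}\label{change}
-\Pi_\varphi(x,y)\big(\alpha z(x)+\alpha z(y)+\beta z(x)z(y)\big),
\end{equation}
where $\alpha$ and $\beta$ do not depend on $n_j$ and satisfy $0\le\alpha,\beta\le\tilde\kappa_{i,k}\le\kappa_{i,k}/w_i$.

The function $z$ has mean zero on each of the $n_j$ cells, and $\Pi_\varphi$ is uniformly continuous. Hence the cell averages of (\ref{change}) tend uniformly to zero as $n_j\to\infty$. Since $W^{(j-1)}$ and $g$ are continuous, we can fix $n_j$ so large that
\begin{equation}\label{alias}
\big\|(W^{(j)})_{n_j}-W^{(j-1)}\big\|_\infty\le2s_j^{-3},\qquad\|E_{n_j}g-g\|_\infty\le s_j^{-3}.
\end{equation}

\medskip\noindent\emph{Step 2: the limit kernel.}
By (\ref{strip}), (\ref{eig}) and (\ref{change}), the replacements in stage $i$ change the kernel by at most
\[
30N_i(N_i+1)8^{p_i}e^{-B_i/2}\le e^{-B_i/3},
\]
whatever the $n_j$ are. As $p_1$ is large, all the $W^{(j)}$ take values in $[-1,1]$. They converge uniformly to a continuous kernel $\widetilde W$. Since $B_{i+1}\ge B_i^2$, we have $\|\widetilde W-W^{(j)}\|_\infty\le2s_j^{-3}$. With (\ref{alias}) this gives
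\begin{equation}\label{close}
\big\|\widetilde W_{n_j}-W^{(j-1)}\big\|_\infty\le4s_j^{-3}.
\end{equation}

The kernels $W^{(j)}$ and $\widetilde W$ have degree zero and are stable. The functions $\varphi_{0,1}$, $e_q$, $\varphi_{i,k}\chi_i$ and $\varphi_{i,k}\chi_i'$, together with the ranges of the $\Gamma_j$, have dense span in the functions of mean zero. All of them are eigenfunctions of the Laplacian of $\widetilde W$ with positive eigenvalues. So $\widetilde W$ is strictly stable. From now on $u$ and $u_n$ refer to $\widetilde W$.

\medskip\noindent\emph{Step 3: the continuum solution.}
Before stage $i$ is modified, its contribution to the solution is $\sum_ke^{-\kappa_{i,k}t}\varphi_{i,k}$. Since $1=\sqrt{w_i}\,\chi_i+\sqrt{1-w_i}\,\chi_i'$, its contribution afterwards is
\begin{equation}\label{after}
\sqrt{w_i}\,\chi_i\sum_ke^{-\tilde\kappa_{i,k}t}\varphi_{i,k}+\sqrt{1-w_i}\,\chi_i'\,e^{-\mu_it}g_i .
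\end{equation}
Both $\kappa_{i,k}$ and $\tilde\kappa_{i,k}$ decrease in $k$ and end at $\mu_i$, and $|v_{i,k}|\le1$. So summation by parts bounds either sum over $k$ by $2e^{-\mu_it}$ at every point. By (\ref{gi}), the supremum norm of (\ref{after}) is at most $C\sqrt{w_i}\,e^{-\mu_it}$. The same bound holds for stage $0$, which is never modified. Now (\ref{decay}) gives $\|u(t)\|_\infty\le C\sqrt{\psi(t)}$.

\medskip\noindent\emph{Step 4: the finite solutions.}
Let $j\ge2$, let $u^{(j-1)}$ be the solution on $W^{(j-1)}$ starting from $g$, and let $l=\max\cR_{j-1}$. This solution differs from $u^{(0)}$ only in stages $1,\dots,l$. For these stages $\mu_it\ge N_l$ whenever $t\ge s_{j-1}=\theta_l$. By Step 3,
\begin{equation}\label{old}
\sup_{t\ge s_{j-1}}\|u^{(j-1)}(t)-u^{(0)}(t)\|_\infty\le C\,l\,e^{-N_l}\longrightarrow0 .
\end{equation}

Put $\Delta=u_{n_j}-u^{(j-1)}$ and $\delta=4s_j^{-3}$. Both kernels in (\ref{close}) have degree zero, so
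\[
\partial_t\Delta(x,t)=\int_0^1W^{(j-1)}(x,y)\Delta(y,t)\,dy+\int_0^1\big(\widetilde W_{n_j}-W^{(j-1)}\big)(x,y)\,u_{n_j}(y,t)\,dy .
\]
The last integral has modulus at most $\delta$, because $\|u_{n_j}(t)\|_2\le1$. Also $|\Delta(x,0)|\le\delta$. Stability of $W^{(j-1)}$ gives $\|\Delta(t)\|_2\le\delta(1+t)$. The equation then gives $|\partial_t\Delta(x,t)|\le\delta(2+t)$. Hence
\[
|\Delta(x,t)|\le\delta(1+t)^2\le16/s_j\qquad\text{for all $x$ and }0\le t\le s_j .
\]
Together with (\ref{old}) and (\ref{swing}), this proves (\ref{finiteswing}).

Finally fix $T$ and $\varepsilon\in(0,1)$. For large $j$, every $x$ has a time $t\ge s_{j-1}\ge T$ at which $u_{n_j}(x,t)>(1+\varepsilon)/2$. By Lemma \ref{compare} and Chebyshev's inequality, at that time $|u_{n_j}(y,t)|\le(1-\varepsilon)/2$ for all $y$ outside a set of measure $o(1)$, uniformly in $x$. Each such pair $(x,y)$ must belong to $S^{(n_j)}$. By Fubini's theorem, the measure of $S^{(n_j)}$ tends to $1$.
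\end{proof}

\end{document}
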